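\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\vech}{\operatorname{vech}}

\begin{document}
\title{Optimal estimation in mixed effects models for extreme value index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed effects models allow heavy-tailed data from many subgroups, or areas, to be analyzed together. Their existing asymptotic theory assumes that every area supplies many threshold exceedances. However, the number of exceedances is governed by the random effect, and we show that the conditions of that theory contradict one another. We then establish asymptotic normality, for a modified estimator, with no condition on the numbers of exceedances or on their covariates. For $J$ areas of size about $n$, the outcome depends on $\kappa=\lim\log J/\log n$. The mean and covariance of the area coefficients can be estimated at the rate $\sqrt J$ if and only if $\kappa<\infty$, and as precisely as if these coefficients were observed if and only if $\kappa=0$. In between, for random intercepts and for random slopes on continuous covariates, the optimal covariance is that of a censored normal sample, and our estimator attains it. The common coefficients are estimated with error $(Jn)^{-1/2+o(1)}$.
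\end{abstract}

\noindent{\it Keywords: Asymptotic efficiency; Extreme value index regression; Informative cluster size; Mixed effects model; Pareto-type distribution}

\section{Introduction}\label{Sec1}

Risk assessment concerns the part of a distribution in which observations are scarce. For heavy-tailed data, this part is described by the Pareto-type distribution, whose decay is governed by the extreme value index (EVI). Wang and Tsai (2009) related the EVI to covariates through a log-linear model fitted to threshold exceedances.

For data from $J$ areas, Momoki and Yoshida (2023) introduced a mixed effects model (MEM) for the EVI. Some regression coefficients vary between areas according to $N(\theta_\A,\Sigma)$, and the others, $\theta_\B$, are common. Their main theorem states that the approximate maximum likelihood estimator is asymptotically normal. The rate is $\sqrt J$ for $(\theta_\A,\Sigma)$ and $\sqrt{Jn_0}$ for $\theta_\B$, where $n_0$ is the average number of exceedances per area. The limiting covariance for $\theta_\A$ is $\Sigma$, as though the random effects had been observed. In addition to a Hall class condition and a bias condition, the theorem requires that the covariates of the exceedances do not degenerate, that the numbers of exceedances diverge uniformly and are comparable, and that $n_0/J\to0$. Momoki and Yoshida (2026) treated correlated random intercepts under conditions of the same kind.

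These results follow the theory of generalized linear mixed models (see, Nie 2007; Jiang, Wand, and Bhaskaran 2022). In that theory, Gao, Mo, and Lyu (2026) removed the restriction on relative growth rates, provided that the smallest cluster grows. Exceedances pose a different problem. An area with EVI $\gamma$ and $n$ observations has about $n\omega^{-1/\gamma}$ exceedances of $\omega$. Thus, the cluster size is informative (see, Nevalainen, Datta, and Oja 2014), and light-tailed areas disappear altogether. Within an area, the exceedances also concentrate where the EVI is largest, as Yang (2025) showed for a single sample. Proposition \ref{Pro1} below shows that, as a consequence, the conditions of Momoki and Yoshida (2023) cannot be met, and that their estimator can be inconsistent.

In this study, we replace their theorem by one whose conditions can be met, and we determine how far it can be improved. Let $n$ be the smallest area size and $\kappa=\lim\log J/\log n$. Theorem \ref{Thm1} gives joint asymptotic normality of a new estimator for every $\kappa<\infty$, although a positive fraction of the areas may have no exceedance. Theorem \ref{Thm2} is a lower bound for all estimators. It shows that areas whose EVI is below $\kappa/(2\beta)$ act as censored observations, where $\beta$ is the second-order exponent. The two theorems match when $\kappa=0$, and for every finite $\kappa$ when the random effects consist of an intercept and slopes on continuous covariates. Theorem \ref{Thm3} identifies the small factor by which the best rate for $\theta_\B$ falls short of the parametric rate in the random intercept model. We know of no earlier efficiency bound for this model.

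Several of our tools are borrowed. Linear regression on the double logarithm of the exceedances was used by Nicolau and Rodrigues (2024). Our bias correction is the Taylor expansion with sample splitting of Koltchinskii and Li (2023). Lower bounds obtained by changing a tail beyond a high level go back to Hall and Welsh (1984), and piecewise Pareto alternatives appear in Carpentier and Kim (2015). We combine such alternatives with a transport of the random effects.

Section \ref{Sec2} defines the model and the estimator. Section \ref{Sec3} states the results, and Section \ref{Sec4} discusses their limits. All proofs are in the supplementary material that follows.

\section{Model and method}\label{Sec2}

We observe $(Y_{ij},X_{ij})\in\R\times\R^p$ for $i=1,\ldots,n_j$ and $j=1,\ldots,J$. Covariates are split as $x=(x_\A^\top,x_\B^\top)^\top\in\R^{p_\A}\times\R^{p_\B}$, and the first component of $x_\A$ equals one. Put $n=\min_jn_j$ and $N=\sum_jn_j$. We write $|\cdot|$ for the Euclidean norm, $z^{\otimes2}=zz^\top$, $\Id$ for an identity matrix and $I(\cdot)$ for an indicator.

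\subsection{Mixed effects model under Pareto-type distribution}\label{Sec2.1}

The area coefficients $b_j=\theta_\A+U_j$ are i.i.d.\ $N(\theta_\A,\Sigma)$ with $\Sigma$ positive definite. The $X_{ij}$ are i.i.d.\ and independent of the $b_j$. Given all of these, the responses are independent with
\begin{equation}\label{model}
\begin{gathered}
P(Y_{ij}>y\mid b_j=b,X_{ij}=x)=y^{-1/\gamma(b,x)}\cL(y;b,x),\quad y\ge1,\\
\gamma(b,x)=\exp(b^\top x_\A+\theta_\B^\top x_\B),
\end{gathered}
\end{equation}
where $\cL$ is unknown and slowly varying in $y$. This is the model of Momoki and Yoshida (2023). The case $p_\A=1$ is the nested error model. Let $\eta=(\theta_\A^\top,\vech(\Sigma)^\top)^\top$, and let $\phi_\eta$ be the density of $N(\theta_\A,\Sigma)$.

\subsection{Thresholds}\label{Sec2.2}

The parameters $\eta$ and $\theta_\B$ are estimated at different rates and therefore tolerate different biases. For this reason, we use two thresholds. Let $m\ge2$ be an integer and let $\beta$ be the exponent in (B1) below. For $M\in\{J,N\}$, define
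\[
\omega_M=M^{(1/2+1/m)/\beta}.
\]
We label the exceedances $(Y_i,x_i)$ of $\omega_M$ by a single index and transform them to
\begin{equation}\label{V}
V_i=\log\max\{\log(Y_i/\omega_M),\,1/M\}+c_{\rm E},
\end{equation}
where $c_{\rm E}$ is Euler's constant. In area $j$, $V_i$ is approximately $\log\gamma(b_j,x_i)$ plus a centered error with a known distribution.

\subsection{Estimator of the common coefficients}\label{Sec2.3}

Take $M=N$. Let $A_j$ be the matrix whose rows are the $x_{\A i}^\top$ of the exceedances in area $j$. In this subsection, we use only areas with $\lambda_{\min}(A_j^\top A_j)\ge n^{1/2}$. For such an area, put $P=A_j(A_j^\top A_j)^{-1}A_j^\top$ and
\[
\tilde V_i=\sum_l(\Id-P)_{il}V_l,\quad \tilde x_i=\sum_l(\Id-P)_{il}x_{\B l},\quad \mu_i=\prod_l\Gamma\bigl(1+(\Id-P)_{il}\bigr),
\]
where $l$ runs over the exceedances of that area. Summing over the exceedances of all these areas, we define
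\begin{equation}\label{thetaB}
\hat\theta_\B=\operatorname*{argmin}_\theta\sum_i\mu_i^{-1}\exp(\tilde V_i-\theta^\top\tilde x_i),\qquad H=\sum_i\tilde x_i^{\otimes2}.
\end{equation}
The projection removes $b_j$, and the factors $\mu_i$ make the estimating equation exactly unbiased for untruncated Pareto data. Since $\sum_i\tilde x_i=0$, the minimizer exists and is unique whenever $H$ is nonsingular. If $p_\B=0$, this step and all statements about $\theta_\B$ are omitted.

\subsection{Estimator of the random effects distribution}\label{Sec2.4}

Take $M=J$. Split the observations of each area into $m+1$ fixed blocks whose sizes differ by at most one. In each block, choose weights $a_i\in\R^{p_\A}$ for the exceedances so as to minimize $\sum_i|a_i|^2$ subject to
\begin{equation}\label{weights}
\sum_ia_ix_{\A i}^\top=\Id,\qquad\sum_i|a_i|\le\log J.
\end{equation}
These are the least squares weights whenever the latter satisfy the inequality. An area is {\it retained} if, in every block, (\ref{weights}) is feasible and the minimum is at most $J^{-1/m}$. The blocks of a retained area give
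\[
\hat b_{jl}=\sum_{i\in\text{block }l}a_i(V_i-\hat\theta_\B^\top x_{\B i}),\quad l=0,\ldots,m.
\]

The retained areas are not a random sample, so we use a censored likelihood. A {\it window} is an infinitely differentiable function $w:\R^{p_\A}\times\R^{p_\B}\to[0,1]$ with compact support. Define $\psi$, $\pi$ and $\alpha$ by
\begin{gather*}
\psi(b,\theta)=w(b,\theta)\chi(b),\qquad \chi(b)=(1,b^\top,\vech(b^{\otimes2})^\top)^\top,\\
\pi(\eta,\theta)=\int[1-w(b,\theta)]\phi_\eta(b)\,db,\qquad\log\phi_\eta(b)=\alpha(\eta)^\top\chi(b).
\end{gather*}
Suppose that each $b_j$ were revealed with probability $w(b_j,\theta)$ and censored otherwise. Averaged over this censoring, the log-likelihood per area would be
\begin{equation}\label{Q}
Q(\eta;t,\theta)=\alpha(\eta)^\top t+(1-t_1)\log\pi(\eta,\theta)
\end{equation}
at $t=J^{-1}\sum_j\psi(b_j,\theta)$, where $t_1$ is the first component of $t$. To estimate this $t$, let
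\begin{equation}\label{Taylor}
T(z_0,\ldots,z_m;\theta)=\sum_{r=0}^m\frac1{r!}\nabla_b^r\psi(z_0,\theta)[z_1-z_0,\ldots,z_r-z_0],
\end{equation}
where the $r$th derivative is viewed as an $r$-linear map. We define
\[
\hat t=J^{-1}\sum_{j\text{ retained}}T(\hat b_{j0},\ldots,\hat b_{jm};\hat\theta_\B),\qquad\hat\eta=\operatorname*{argmax}_\eta Q(\eta;\hat t,\hat\theta_\B).
\]
The maximum is taken over the whole parameter space. An estimator is given an arbitrary value when its optimization problem has no unique solution.

\section{Asymptotic properties}\label{Sec3}

All limits are taken as $J\to\infty$. Three scenarios arise:
\begin{enumerate}
\item[(i)] $\kappa=0$, where $J$ grows more slowly than any power of $n$.
\item[(ii)] $0<\kappa<\infty$, where $J$ grows like a power of $n$.
\item[(iii)] $\kappa=\infty$, where $J$ grows faster than any power of $n$.
\end{enumerate}
Scenario (ii) is the natural one for data with hundreds of areas and hundreds or thousands of observations in each.

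\subsection{Conditions}\label{Sec3.1}

The constants $\beta>0$ and $K\ge2$ and the law of $X_{ij}$ are fixed.
\begin{enumerate}
\item[(B1)] There is a function $c_0(b,x)\ge1/K$ such that, for all $b$, all $x$ in the support of $X_{ij}$ and all $y\ge K$,
\[
\bigl|\log[\cL(y;b,x)/c_0(b,x)]\bigr|\le K\exp(K|b|)\,y^{-\beta}.
\]
\item[(B2)] The support $\cX$ of $X_{ij}$ is compact and spans $\R^p$.
\item[(B3)] $n\to\infty$, $\max_j\log n_j/\log n\to1$ and $\log J/\log n\to\kappa\in[0,\infty]$.
\end{enumerate}
(B1) contains the Hall class $\cL=c_0+c_1y^{-\beta(b,x)}+o(y^{-\beta(b,x)})$, with a uniform remainder, when $c_1$ is bounded, $c_0$ is bounded away from zero and $\beta(b,x)\ge\beta$. It also covers Student's $t$-distribution with $\nu=1/\gamma(b,x)$ degrees of freedom, with $\beta=2$. Indeed, in that case $c_0=\nu^{\nu/2}\Gamma((\nu+1)/2)/[2\sqrt\pi\,\Gamma(\nu/2+1)]$ is bounded away from zero and $|\log(\cL/c_0)|\le\nu(\nu+1)/(2y^2)$. (B2) and (B3) concern the original sample, not the exceedances.

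For comparison, condition (A1) of Momoki and Yoshida (2023) is a Hall expansion with bounded terms, so that $\cL$ is bounded for $y\ge1$. Their (A2) requires $P(Y_{ij}>y\mid U_j=u,X_{ij}=x)/P(Y_{ij}>y\mid U_j=u)$ to have a finite positive limit as $y\to\infty$. Their (A3) requires $\inf_{j,u}n_jP(Y_{ij}>\omega_j\mid U_j=u)\to\infty$ for deterministic thresholds $\omega_j\to\infty$. Their estimator maximizes the Pareto likelihood of the exceedances, integrated over the normal random effects.

\begin{proposition}\label{Pro1}
{\rm(a)} Conditions (A1)--(A3) of Momoki and Yoshida (2023) cannot hold together. This remains true without an intercept, unless $X_{\A ij}=0$ almost surely.

{\rm(b)} Let $p=p_\A=1$, $\cL\equiv1$ and $n_j=n\to\infty$. If all areas use a threshold $\omega$ with $\log\omega/\log n\to a\in(0,\infty)$, then their estimator of $(\theta_\A,\Sigma)$ is inconsistent.
\end{proposition}

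In scenario (ii), a threshold with Pareto approximation error $\omega^{-\beta}=O(J^{-1/2})$ is at least a power of $n$. Thus, Proposition \ref{Pro1}(b) explains why we modify the estimator.

\subsection{Asymptotic normality}\label{Sec3.2}

Let $G_\theta$ be the set of $b\in\R^{p_\A}$ for which
\begin{equation}\label{G}
\{x_\A:\ x\in\cX,\ \exp(b^\top x_\A+\theta^\top x_\B)>\kappa/(2\beta)\}\quad\text{spans }\R^{p_\A}.
\end{equation}
The set $\mathbb G=\{(b,\theta):b\in G_\theta\}$ is open. If $\kappa<\infty$, then any $b$ enters $G_\theta$ when its intercept is increased sufficiently. If $\kappa=0$, then $G_\theta=\R^{p_\A}$. We call a window {\it admissible} if its support lies in $\mathbb G$. This requirement involves neither $\eta$ nor $\theta_\B$.

Fix $(\eta^0,\theta_\B^0)$, where $\eta^0$ corresponds to $(\theta_\A^0,\Sigma_0)$. Let $b\sim\phi_{\eta^0}$ and $S=\nabla_\eta\log\phi_\eta(b)|_{\eta=\eta^0}$. If $b$ is observed on a set $G$ and censored outside $G$, the Fisher information is
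\begin{equation}\label{info}
\cI(G)=E[S^{\otimes2}I(b\in G)]+P(b\notin G)\,E[S\mid b\notin G]^{\otimes2},
\end{equation}
where the last term is zero if $P(b\notin G)=0$. Similarly, with $w=w(b,\theta_\B^0)$ and $\bar S_w=E[(1-w)S]/E[1-w]$, put
\begin{gather*}
s_w=wS+(1-w)\bar S_w,\qquad\cI_w=E[wS^{\otimes2}]+E[1-w]\bar S_w^{\otimes2},\\
\Delta_w=\cI_w^{-1}E[s_w^{\otimes2}]\cI_w^{-1}.
\end{gather*}

\begin{theorem}\label{Thm1}
Suppose that (B1)--(B3) hold with $\kappa<\infty$. The function $\cL$ and the true parameters may depend on $J$, provided that $(\eta,\theta_\B)\to(\eta^0,\theta_\B^0)$.

{\rm(a)} Let $w$ be admissible with $w(\cdot,\theta_\B^0)\not\equiv0$. There is an $m_0$, depending only on $(w,\cX,\kappa,\beta)$, such that for every $m\ge m_0$,
\begin{equation}\label{CLT}
\begin{bmatrix}J^{1/2}(\hat\eta-\eta)\\H^{1/2}(\hat\theta_\B-\theta_\B)\end{bmatrix}
\xrightarrow{D}N\left(0,\begin{bmatrix}\Delta_w&0\\0&\Id\end{bmatrix}\right).
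\end{equation}
Moreover, $P(\lambda_{\min}(H)\ge Jn^{1-\varepsilon})\to1$ for every $\varepsilon>0$.

{\rm(b)} There is a deterministic sequence $(w_J,m_J)$, which depends neither on the parameters nor on $\cL$, along which both conclusions of {\rm(a)} hold with $\Delta_w$ replaced by $\cI(G_{\theta_\B^0})^{-1}$.
\end{theorem}

\begin{remark}\label{Rem1}
If $\kappa=0$, the covariance in (b) is block diagonal with blocks $\Sigma_0$ and $2D_*(\Sigma_0\otimes\Sigma_0)D_*^\top$, where $D_*$ is the Moore--Penrose inverse of the duplication matrix. The first block is $\Delta_\A$ of Momoki and Yoshida (2023), and the second is their $\Delta_{\rm C}$ when $p_\A=1$. For $p_\A\ge2$, their expression differs: at $\Sigma_0=\Id$, it gives an off-diagonal entry the variance 4, whereas ours gives 1. The matrix $H/(Jn_0)$ is a size-weighted version of their estimator of $\Delta_\B^{-1}$. Thus, Theorem \ref{Thm1} recovers the form of their limit without their conditions (A2)--(A5). No bias term appears, owing to the choice of $\omega_J$ and $\omega_N$.
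\end{remark}

\begin{remark}\label{Rem2}
The matrix $H$ is observed, and $\Delta_w$ is a known continuous function of the parameters. Hence, (\ref{CLT}) yields Wald tests and confidence regions. It also gives $\hat\theta_\B-\theta_\B=O_P(N^{-1/2+\varepsilon})$ for every $\varepsilon>0$. For one sample of size $N$ with EVI $\gamma$, the best rate is only $N^{-\beta\gamma/(2\beta\gamma+1)}$ (see, Hall and Welsh 1984). The gain comes from the areas with very heavy tails, which keep many exceedances above a high threshold.
\end{remark}

\subsection{Optimality}\label{Sec3.3}

With $\gamma$ evaluated at $\theta_\B^0$, put
\[
G^+=\Bigl\{b:\ \max_{x\in\cX}\gamma(b,x)\ge\kappa/(2\beta)\Bigr\}.
\]
Let $\mathcal P_J(c)$ be the set of laws (\ref{model}) that satisfy (B1), $\theta_\B=\theta_\B^0$ and $|\eta-\eta^0|\le cJ^{-1/2}$. A nonnegative loss is bowl-shaped if its sublevel sets are convex and symmetric.

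\begin{theorem}\label{Thm2}
Suppose that (B2) and (B3) hold, and let $\tilde\eta$ be any estimator based on the full data.

{\rm(a)} If $\kappa<\infty$, then for every bounded bowl-shaped loss $\ell$,
\[
\lim_{c\to\infty}\liminf_{J\to\infty}\sup_{\mathcal P_J(c)}E\,\ell\bigl(J^{1/2}(\tilde\eta-\eta)\bigr)\ge\int\ell\,dN\bigl(0,\cI(G^+)^{-1}\bigr).
\]

{\rm(b)} If $\kappa=\infty$, then for every $r>0$,
\[
\lim_{c\to\infty}\liminf_{J\to\infty}\sup_{\mathcal P_J(c)}P\bigl(J^{1/2}|\tilde\eta-\eta|>r\bigr)=1.
\]

{\rm(c)} If $0<\kappa<\infty$, then $\cI(G^+)^{-1}-\cI(\R^{p_\A})^{-1}$ is positive definite.

{\rm(d)} Let $\kappa<\infty$. If $\kappa=0$, or if $P(v^\top X_{\A ij}=0)=0$ for all $v\ne0$, then $\cI(G^+)=\cI(G_{\theta_\B^0})$. In these cases, the covariance in Theorem \ref{Thm1}(b) is optimal.
\end{theorem}

\begin{remark}\label{Rem3}
By (a) and (c), no estimator attains the covariance $\Sigma_0$ for $\theta_\A$ uniformly over the model in scenario (ii). This holds for every rule of threshold selection, including data-driven rules. The least favorable laws in the proof are exactly Pareto above a finite level and satisfy the Hall condition (A1). The second condition in (d) holds if $p_\A=1$, or if the nonconstant components of $X_{\A ij}$ have a joint density. It does not restrict $X_{\B ij}$, which may consist of dummy variables.
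\end{remark}

For the nested error model, write $\sigma_0^2=\Sigma_0$. Evaluating (\ref{info}) on a half-line gives the following result.

\begin{corollary}\label{Cor1}
Suppose that (B1)--(B3) hold with $p_\A=1$ and $0<\kappa<\infty$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function evaluated at
\[
z=\sigma_0^{-1}\Bigl[\log\frac{\kappa}{2\beta}-\theta_\A^0-\max_{x\in\cX}(\theta_\B^0)^\top x_\B\Bigr].
\]
The optimal asymptotic covariance for $(\theta_\A,\sigma^2)$, attained in Theorem \ref{Thm1}(b), is the inverse of
\[
\begin{bmatrix}
\dfrac{1-\Phi+z\varphi+\varphi^2/\Phi}{\sigma_0^2}&\dfrac{(z^2+1)\varphi+z\varphi^2/\Phi}{2\sigma_0^3}\\[3mm]
\dfrac{(z^2+1)\varphi+z\varphi^2/\Phi}{2\sigma_0^3}&\dfrac{2(1-\Phi)+(z^3+z)\varphi+z^2\varphi^2/\Phi}{4\sigma_0^4}
\end{bmatrix}.
\]
\end{corollary}

For example, take $\beta=2$, $J=n$, no covariates and median EVI $1/4$. Then $z=0$, and the optimal variances are about $1.52\sigma_0^2$ and $4.97\sigma_0^4$, instead of $\sigma_0^2$ and $2\sigma_0^4$.

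In the nested error model, we can also refine the rate for $\theta_\B$. Put
\[
r_N(c)=N^{-1/2}\exp\left[\frac{c(\log\log N)^2}{4\sigma_0^2}\right].
\]

\begin{theorem}\label{Thm3}
Suppose that (B1)--(B3) hold with $p_\A=1$, $p_\B\ge1$, $n_j=n$, $0<\kappa<\infty$ and $\eta=\eta^0$.

{\rm(a)} If $c>1$, $m\ge2$ and $\theta_\B\to\theta_\B^0$, then $|\hat\theta_\B-\theta_\B|=o_P(r_N(c))$.

{\rm(b)} If $c<1$, then every estimator $\tilde\theta_\B$ satisfies
\[
\liminf_{J\to\infty}\sup P\bigl(|\tilde\theta_\B-\theta_\B|>r_N(c)\bigr)\ge1/2,
\]
where the supremum is over the laws with (B1) and $|\theta_\B-\theta_\B^0|\le r_N(1)$.
\end{theorem}

\section{Discussion}\label{Sec4}

In this study, we found that differences between areas affect the two parts of the MEM in opposite ways. Heavy-tailed areas give a nearly parametric rate for the common coefficients. Light-tailed areas are effectively censored, and the resulting loss of information about the random effects distribution cannot be avoided when $J$ grows like a power of $n$.

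The results have several limits. First, Theorem \ref{Thm1} concerns the estimator of Section \ref{Sec2}, not the original likelihood estimator. Second, we assume an intercept, bounded covariates and a known positive lower bound $\beta$ for the second-order exponent. The last assumption excludes the Burr distribution with exponent $1/\gamma(b,x)$. Third, the tuning sequence in Theorem \ref{Thm1}(b) comes from a diagonal argument, and we have not studied finite sample behavior. Finally, for random slopes on discrete covariates in scenario (ii), Theorems \ref{Thm1} and \ref{Thm2} give the same rate but may give different covariances. The optimal covariance in that case remains open.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplementary material}\end{center}

\section{Proof of theorems}\label{SM}

Up to the end of the proof of Theorem \ref{Thm1}, we work under the assumptions of that theorem, with $m\ge2$ fixed. We use the following notation.
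\begin{itemize}
\item $c$ and $C$ are positive constants, independent of $J$ and $\cL$, which may change between lines. Inequalities are meant for large $J$. By (B3), $J\le N\le n^{\kappa+2}$.
\item $\mathcal E=\{\max_j|b_j|\le(\log J)^{3/4}\}$. The normal tail bound gives $P(\mathcal E)\to1$. On $\mathcal E$, the quantities $\exp(K|b_j|)$ and $\gamma(b_j,x)^{\pm1}$ are at most $J^{o(1)}$, uniformly in $j$ and $x\in\cX$.
\item For $M\in\{J,N\}$, $\mathcal F_M$ is generated by all $b_j$, $X_{ij}$ and $I(Y_{ij}>\omega_M)$. We write $E_M$ and $\|\cdot\|_q$ for the conditional expectation and the conditional $L^q$ norm given $\mathcal F_M$. Put $\delta_M=M^{-1/2-1/(2m)}$.
\end{itemize}
We repeatedly use the following consequence of the Marcinkiewicz--Zygmund inequality. For $q\ge2$ and independent centered vectors $R_i$ of fixed dimension,
\begin{equation}\label{MZ}
\Bigl\|\sum_iR_i\Bigr\|_q\le C_q\Bigl(\sum_i\|R_i\|_q^2\Bigr)^{1/2}.
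\end{equation}

\begin{lemma}\label{Lem1}
Let $M\in\{J,N\}$, and write $\gamma_i=\gamma(b_j,x_i)$ for an exceedance in area $j$. On an extension of the probability space,
\[
V_i=\log\gamma_i+e_i+\xi_i,\qquad e_i=\log Z_i+c_{\rm E},
\]
where, given $\mathcal F_M$, the pairs $(Z_i,\xi_i)$ are independent and each $Z_i$ is standard exponential. In particular, $E_Me_i=0$. On $\mathcal E$, for every $q\ge1$,
\[
|Z_i\exp(\xi_i)-Z_i|\le\delta_M,\qquad E_M|\xi_i|\le\delta_M,\qquad\|\xi_i\|_q\le C_q\log M.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lem1}]
Given $\mathcal F_M$, the variables $Z_i'=\gamma_i^{-1}\log(Y_i/\omega_M)$ are independent. By (B1), the survival function of $Z_i'$ at $z\ge0$ lies between $\exp(-z-a)$ and $\exp(-z+a)$, where $a=2K\exp(K|b_j|)\omega_M^{-\beta}$. The quantile coupling, randomized at any atoms, therefore gives independent standard exponential $Z_i$ with $|Z_i'-Z_i|\le a$.

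Put $s=(M\gamma_i)^{-1}$ and $d=a+s$. By (\ref{V}), $Z_i\exp(\xi_i)=\max(Z_i',s)$, which differs from $Z_i$ by at most $d$. On $\mathcal E$, we have $d\le M^{-1/2-1/m+o(1)}$ and $|\log d|\le|\log s|\le2\log M$.

If $Z_i\ge2d$, then $|\xi_i|\le2d/Z_i\le1$. Otherwise, $s\le\max(Z_i',s)\le3d\le1$, so that $|\xi_i|\le|\log s|+|\log Z_i|$. These bounds give the $L^q$ estimate. Integrating them against the exponential density gives $E_M|\xi_i|\le Cd\log M\le\delta_M$.
\end{proof}

\begin{lemma}\label{Lem2}
Let $\mathcal O$ be an open set that meets $\cX$, let $\varepsilon>0$ and let $M\in\{J,N\}$. Put $k_j=n\inf_{x\in\mathcal O\cap\cX}\omega_M^{-1/\gamma(b_j,x)}$. With probability tending to one, every block of every area with $k_j\ge n^\varepsilon$ has at least $ck_j$ exceedances of $\omega_M$ with covariate in $\mathcal O$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lem2}]
On $\mathcal E$, (B1) gives $\cL(\omega_M;b_j,x)\ge1/(2K)$. Given the $b_j$, each count is thus binomial with mean at least $2ck_j$. By Chernoff's inequality, it is smaller than $ck_j$ with probability at most $\exp(-cn^\varepsilon/4)$. A union bound over the $(m+1)J$ blocks proves the claim.
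\end{proof}

\begin{lemma}\label{Lem3}
{\rm(a)} Put $\varpi_j=\min_{x\in\cX}\omega_N^{-1/\gamma(b_j,x)}$. With probability tending to one,
\begin{equation}\label{Hlow}
\lambda_{\min}(H)\ge cn\sum_j\varpi_jI(\varpi_j\ge n^{-1/3}).
\end{equation}
Consequently, $P(\lambda_{\min}(H)\ge Jn^{1-\varepsilon})\to1$ for every $\varepsilon>0$.

{\rm(b)} Let $w$ be admissible. There is an $m_0=m_0(w,\cX,\kappa,\beta)$ such that, for $m\ge m_0$ and with probability tending to one, every area with $(b_j,\theta_\B)\in\operatorname{supp}w$ is retained.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lem3}]
(a) By (B2), there are disjoint open sets $\mathcal O_1,\ldots,\mathcal O_p$ meeting $\cX$ such that the matrices with one row from each set have uniformly bounded inverses. By Lemma \ref{Lem2}, with probability tending to one, every area with $\varpi_j\ge n^{-1/3}$ contains at least $cn\varpi_j$ disjoint $p$-tuples of exceedances of this form. In such an area, $\lambda_{\min}(\sum_ix_i^{\otimes2})\ge cn\varpi_j$. The same bound holds for the submatrix $A_j^\top A_j$, so the area is used in (\ref{thetaB}). It also holds for the Schur complement $\sum_i\tilde x_i^{\otimes2}$. This proves (\ref{Hlow}).

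Let $\varepsilon<1/3$. Since $\log\omega_N\le C\log n$, we have $\varpi_j\ge n^{-\varepsilon/2}$ whenever $\min_x\gamma(b_j,x)\ge2C/\varepsilon$. Owing to the intercept, the probability of this event is bounded away from zero. Hence, with probability tending to one, it occurs in at least $cJ$ areas, and the second claim follows.

(b) By (\ref{G}) and compactness, there are constants $g>\kappa/(2\beta)$ and $R<\infty$ and a finite open cover of $\operatorname{supp}w$ with the following property. To each member $\mathcal U$ of the cover, we can attach disjoint open sets $\mathcal O_1,\ldots,\mathcal O_{p_\A}$ meeting $\cX$ such that
\begin{itemize}
\item $\exp(b^\top x_\A+\theta^\top x_\B)\ge g$ for $(b,\theta)\in\mathcal U$ and $x\in\bigcup_s\mathcal O_s$;
\item any matrix whose rows are the $x_\A^\top$ of one point from each $\mathcal O_s$ has an inverse of norm at most $R$.
\end{itemize}
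Choose $m_0$ so that $\kappa[(1/2+1/m)/(\beta g)+1/m]<1$ for $m\ge m_0$. Then $n\omega_J^{-1/g}\ge J^{1/m}n^\varepsilon$ for some $\varepsilon>0$. By Lemma \ref{Lem2}, with probability tending to one, every block of every area in question contains $k\ge cJ^{1/m}n^\varepsilon$ disjoint tuples of exceedances with one covariate in each $\mathcal O_s$.

For each tuple, use the columns of the inverse matrix, divided by $k$, as weights. Give weight zero to all other exceedances. Then $\sum_ia_ix_{\A i}^\top=\Id$, $\sum_i|a_i|\le p_\A R\le\log J$ and $\sum_i|a_i|^2\le p_\A R^2/k\le J^{-1/m}$.
\end{proof}

The next two propositions treat the two parts of the estimator.

\begin{proposition}\label{Pro2}
We have $H^{1/2}(\hat\theta_\B-\theta_\B)=\Xi+o_P(1)$, where the conditional law of $\Xi$ given $\mathcal F_N$ converges weakly to $N(0,\Id)$ in probability.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pro2}]
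We apply Lemma \ref{Lem1} with $M=N$ and condition on $\mathcal F_N$. We work on $\mathcal E\cap\{\lambda_{\min}(H)\ge n^{3/4}\}$, which belongs to $\mathcal F_N$ and has probability tending to one.

In each area used, $|P_{il}|\le h:=Cn^{-1/2}$, $\sum_lP_{il}^2=P_{ii}$ and $\sum_iP_{ii}=p_\A$. Hence, $\sum_l|P_{il}|\le(n_jP_{ii})^{1/2}$ and $|\tilde x_i|\le n^{1/4+o(1)}$. The vectors $d_i=H^{-1/2}\tilde x_i$ therefore satisfy
\begin{equation}\label{d}
\sum_id_i=0,\qquad\sum_id_i^{\otimes2}=\Id,\qquad\max_i|d_i|\le n^{-1/8+o(1)}.
\end{equation}
By Lindeberg's theorem, $\Xi=\sum_id_i(Z_i-1)$ has the required limit.

Within each area, put $\rho_i=\sum_lP_{il}e_l$ and $\zeta_i=\sum_lP_{il}\xi_l$. The rows of $\Id-P$ sum to zero and $E_NZ_l^s=\Gamma(1+s)$. Thus, $\mu_i=E_N\exp(e_i-\rho_i)$, and
\[
W_i:=\mu_i^{-1}\exp(\tilde V_i-\theta_\B^\top\tilde x_i)=W_i^\circ\exp(\xi_i-\zeta_i),\qquad W_i^\circ=\frac{Z_i\exp(-\rho_i)}{E_N[Z_i\exp(-\rho_i)]}.
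\]

{\it Step 1.} We replace $W_i^\circ$ by $Z_i$. By (\ref{MZ}), $\|\rho_i\|_q\le C_qP_{ii}^{1/2}$. Since $\log E_N\exp(se_l)\le Cs^2$ for $|s|\le1/2$, the moment $E_N\exp(q|\rho_i|)$ is bounded for each fixed $q$. Moreover, $E_N[Z_i\rho_i]=P_{ii}E_N[Z_ie_i]$. The inequality $|\exp(-\rho)-1+\rho|\le\rho^2\exp|\rho|$ and H\"older's inequality now give $E_N[Z_i\exp(-\rho_i)]=1+O(P_{ii})$ and
\begin{equation}\label{Wexp}
W_i^\circ=Z_i-Z_i\rho_i+r_i,\qquad\|r_i\|_2\le CP_{ii}.
\end{equation}
Let $R_j=\sum_{i\in j}d_i(W_i^\circ-Z_i)$, where $i\in j$ refers to the exceedances of area $j$. The $R_j$ are conditionally independent with mean exactly zero. Write $P_{il}=o_i^\top o_l$ with $o_i=(A_j^\top A_j)^{-1/2}x_{\A i}$. Since $\sum_{i\in j}d_io_i^\top=0$,
\[
R_j=-\Bigl[\sum_{i\in j}(Z_i-1)d_io_i^\top\Bigr]\Bigl[\sum_{l\in j}o_le_l\Bigr]+\sum_{i\in j}d_ir_i.
\]
The Cauchy--Schwarz inequality and (\ref{MZ}) with $q=4$ yield
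\[
\|R_j\|_2\le C\Bigl(\sum_{i\in j}|d_i|^2P_{ii}\Bigr)^{1/2}+C\sum_{i\in j}|d_i|P_{ii}\le C\Bigl(h\sum_{i\in j}|d_i|^2\Bigr)^{1/2}.
\]
Consequently, $E_N|\sum_jR_j|^2\le Ch\to0$. From (\ref{Wexp}), we also have $E_N\sum_i|d_i|^2|W_i^\circ-Z_i|\le Ch^{1/2}\to0$.

{\it Step 2.} We replace $W_i$ by $W_i^\circ$. Lemma \ref{Lem1} and (\ref{MZ}) give
\[
E_N|\zeta_i|\le\delta_N(n_jP_{ii})^{1/2}\le h^{1/2},\qquad\|\zeta_i\|_q\le C_qh^{1/2}\log N.
\]
As $N\le n^{\kappa+2}$, Markov's inequality with large $q$ shows that $\max_i(|\rho_i|+|\zeta_i|)=o_P(1)$. Also, $\max_iZ_i\le2\log N$ with probability tending to one. By Lemma \ref{Lem1}, with probability tending to one, we then have $|W_i-W_i^\circ|\le C(\delta_N+|\zeta_i|)\log N$ for all $i$. The Cauchy--Schwarz inequality bounds both $\sum_i|d_i|$ and $\sum_j\sum_{i\in j}|d_i|(n_jP_{ii})^{1/2}$ by $CN^{1/2}$. Therefore,
\[
\sum_i|d_i||W_i-W_i^\circ|=O_P(\delta_NN^{1/2}\log N)=o_P(1).
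\]

{\it Step 3.} By (\ref{d}) and Chebyshev's inequality, $\sum_iZ_id_i^{\otimes2}\to\Id$ in probability. Steps 1 and 2 thus give $\sum_id_iW_i=\Xi+o_P(1)$ and $\sum_iW_id_i^{\otimes2}=\Id+o_P(1)$. The vector $H^{1/2}(\hat\theta_\B-\theta_\B)$ minimizes the convex function
\[
v\mapsto\sum_iW_i[\exp(-v^\top d_i)-1].
\]
By (\ref{d}), this function equals $-v^\top\Xi+|v|^2/2+o_P(1)$, uniformly on bounded sets. Since $\Xi=O_P(1)$, for any $\varepsilon>0$ its values on $\{|v-\Xi|=\varepsilon\}$ exceed its value at $\Xi$ with probability tending to one. Convexity then places the minimizer inside this sphere.
\end{proof}

\begin{proposition}\label{Pro3}
If $w$ is admissible and $m\ge m_0$, then
\[
\hat t=J^{-1}\sum_{j=1}^J\psi(b_j,\theta_\B)+o_P(J^{-1/2}).
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pro3}]
By Lemma \ref{Lem3}(b), with probability tending to one, $\psi(b_j,\theta_\B)=0$ for all areas that are not retained. Hence, all sums below are over retained areas. We apply Lemma \ref{Lem1} with $M=J$ and work on $\mathcal E$. The weights and the set of retained areas are $\mathcal F_J$-measurable. By (\ref{weights}),
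\[
\hat b_{jl}=b_j+\bar e_{jl}+\bar\xi_{jl}-\sum_ia_ix_{\B i}^\top(\hat\theta_\B-\theta_\B),
\]
where $\bar e_{jl}=\sum_ia_ie_i$ and $\bar\xi_{jl}=\sum_ia_i\xi_i$. Put $T_j^\circ=T(b_j+\bar e_{j0},\ldots,b_j+\bar e_{jm};\theta_\B)$.

{\it Step 1.} Given $\mathcal F_J$, the $\bar e_{jl}$ are independent and centered, and $\|\bar e_{jl}\|_q\le C_qJ^{-1/(2m)}$ by (\ref{MZ}). Multilinearity in (\ref{Taylor}) gives
\[
E_J[T_j^\circ\mid\bar e_{j0}]=\sum_{r=0}^m\frac1{r!}\nabla_b^r\psi(b_j+\bar e_{j0},\theta_\B)[-\bar e_{j0},\ldots,-\bar e_{j0}].
\]
Each derivative of $\psi$ is bounded. By Taylor's formula, the right-hand side is therefore within $C|\bar e_{j0}|^{m+1}$ of $\psi(b_j,\theta_\B)$. Consequently,
\[
|E_JT_j^\circ-\psi(b_j,\theta_\B)|\le CJ^{-1/2-1/(2m)}.
\]
Directly from (\ref{Taylor}), we also have $\|T_j^\circ-\psi(b_j,\theta_\B)\|_2\le CJ^{-1/(2m)}$. Conditional independence between areas yields $\sum_j[T_j^\circ-\psi(b_j,\theta_\B)]=o_P(J^{1/2})$.

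{\it Step 2.} By Lemma \ref{Lem1} and (\ref{weights}), $E_J|\bar\xi_{jl}|\le\delta_J\log J$ and $\|\bar\xi_{jl}\|_q\le C_q(\log J)^2$. Hence, $\max_{j,l}(|\bar e_{jl}|+|\bar\xi_{jl}|)=O_P(J^\varepsilon)$ for every $\varepsilon>0$. Proposition \ref{Pro2} and Lemma \ref{Lem3}(a) give $|\hat\theta_\B-\theta_\B|=O_P(J^{-1/2}n^{-1/4})$.

The gradient of $T$ in all its arguments is bounded by $C(1+\max_l|z_l-z_0|)^m$. By the mean value theorem,
\begin{align*}
\Bigl|\hat t-J^{-1}\sum_jT_j^\circ\Bigr|&\le O_P(J^{m\varepsilon})\Bigl[J^{-1}\sum_{j,l}|\bar\xi_{jl}|+|\hat\theta_\B-\theta_\B|\log J\Bigr]\\
&=O_P\bigl(J^{-1/2+m\varepsilon}[J^{-1/(2m)}+n^{-1/4}]\log J\bigr).
\end{align*}
This bound requires no independence between $\hat\theta_\B$ and the blocks. Since $J\le n^{\kappa+2}$, it is $o_P(J^{-1/2})$ for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
(a) Put $t(\eta,\theta)=\int\psi(b,\theta)\phi_\eta(b)\,db$ and $t^0=t(\eta^0,\theta_\B^0)$. At $t=t(\eta,\theta)$, the difference $Q(\eta;t,\theta)-Q(\eta';t,\theta)$ is the Kullback--Leibler divergence between the censored laws under $\eta$ and $\eta'$. If $w(\cdot,\theta)\not\equiv0$, it vanishes only at $\eta'=\eta$. Differentiation under the integral sign gives
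\[
\nabla_\eta Q(\eta^0;\psi(b,\theta_\B^0),\theta_\B^0)=s_w,\qquad\nabla_\eta^2Q(\eta^0;t^0,\theta_\B^0)=-\cI_w.
\]
Here, $E[s_w]=0$. The matrix $\cI_w$ is positive definite because the components of $S$ are linearly independent polynomials.

For $t$ near $t^0$, we have $0<t_1<1$, and $\alpha(\eta)^\top t/t_1$ is a normal log-likelihood with a positive definite sample covariance. It tends to $-\infty$, uniformly in such $t$, as $\eta$ leaves the compact subsets of the parameter space. The second term of (\ref{Q}) is nonpositive. Thus, for $(t,\theta)$ near $(t^0,\theta_\B^0)$, global maximizers exist and lie in a fixed compact set. By continuity, they tend to $\eta^0$ as $(t,\theta)\to(t^0,\theta_\B^0)$. By the implicit function theorem, the maximizer is then a unique, continuously differentiable function $\Lambda(t,\theta)$ near this point.

We have $\Lambda(t(\eta,\theta_\B),\theta_\B)=\eta$. Because $Q$ is affine in $t$, we also have $\nabla_t\Lambda(t^0,\theta_\B^0)[\psi(b,\theta_\B^0)-t^0]=\cI_w^{-1}s_w$. Proposition \ref{Pro3} and $\hat\theta_\B-\theta_\B=o_P(J^{-1/2})$ give
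\[
J^{1/2}(\hat\eta-\eta)=\nabla_t\Lambda(t^0,\theta_\B^0)\,J^{-1/2}\sum_{j=1}^J[\psi(b_j,\theta_\B)-t(\eta,\theta_\B)]+o_P(1).
\]
The summands are bounded and i.i.d., so the leading term converges to $N(0,\Delta_w)$. This term is $\mathcal F_N$-measurable. Conditioning the joint characteristic function on $\mathcal F_N$ and using Proposition \ref{Pro2}, we obtain (\ref{CLT}). The claim about $H$ is Lemma \ref{Lem3}(a).

(b) Take increasing compact sets $\Theta_l$ whose interiors cover the space of $(\eta,\theta_\B)$. Take admissible windows $w_l$ such that $w_l(\cdot,\theta_\B)\not\equiv0$ on $\Theta_l$ and such that, on each compact subset of $\mathbb G$, $w_l=1$ for large $l$. Fix $m_l\ge m_0(w_l)$.

For the tuning $(w_l,m_l)$, consider the bounded Lipschitz distance between the two sides of (\ref{CLT}), with $\Delta_{w_l}$ evaluated at the true parameters. Add $P(\lambda_{\min}(H)<Jn^{1-1/l})$, and let $\epsilon_{l,J}$ be the supremum of this sum over all laws with (B1) and parameters in $\Theta_l$. Part (a) applies along every convergent sequence of parameters and every sequence of $\cL$. By compactness, $\epsilon_{l,J}\to0$ for each $l$. Choose $l(J)\to\infty$ so slowly that $\epsilon_{l(J),J}\to0$, and use the tuning $(w_{l(J)},m_{l(J)})$.

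It remains to find the limit of the covariance. Write $G=G_{\theta_\B^0}$, and let $\iota$ be the first unit vector. If $b\in G$, then $w_{l(J)}(b,\theta_\B)=1$ for large $J$. If $b\in G_{\theta_\B}$, then $b+s\iota\in G$ for all $s\ge C|\theta_\B-\theta_\B^0|$. Thus, for $b\notin G$, we have $w_{l(J)}(b,\theta_\B)=0$ for large $J$, unless $b+s\iota\in G$ for all $s>0$. Each line parallel to $\iota$ contains at most one such exceptional point. Hence, $w_{l(J)}(b,\theta_\B)\to I(b\in G)$ almost everywhere.

By dominated convergence, both $\cI_w$ and $E[s_w^{\otimes2}]$ tend to $\cI(G)$ along this sequence. If $P(b\notin G)=0$, we use here the bound $E[1-w]|\bar S_w|^2\le E[(1-w)|S|^2]\to0$. Therefore, $\Delta_w\to\cI(G)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
Write $\phi=\phi_{\eta^0}$, and let $O$ be the complement of $G^+$. It is open and convex. It is empty if $\kappa=0$ and equals $\R^{p_\A}$ if $\kappa=\infty$.

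{\it Step 1.} We transport the random effects inside $O$. For each component $k$ of $\eta$, choose a smooth vector field $v_k$ supported in a compact set $\mathcal C\subset O$. For small $s$, the map $\Psi_s(z)=z+\sum_ks_kv_k(z)$ is a diffeomorphism of $\R^{p_\A}$. It is the identity outside $\mathcal C$ and hence maps $\mathcal C$ onto itself. If $b_j\sim\phi_{\eta^0+s}$, then $z_j=\Psi_s^{-1}(b_j)$ has density
\[
f_s(z)=\phi_{\eta^0+s}(\Psi_s(z))\det\nabla\Psi_s(z).
\]
This family is smooth and positive, and it agrees with the normal family outside $\mathcal C$. It is therefore differentiable in quadratic mean at $s=0$. Its score $S^v$ has components
\[
S_k^v=S_k+\operatorname{div}(\phi v_k)/\phi.
\]
The information $\cI^v=E[(S^v)^{\otimes2}]$ is nonsingular, since $S^v=S$ outside $\mathcal C$.

{\it Step 2.} We hide the transport in $\cL$. If $\kappa=0$, take $v_k=0$ and $\cL=1$, and the conclusions of this step are trivial. Otherwise, put $g=\max_{\mathcal C\times\cX}\gamma<\kappa/(2\beta)$. Choose $0<a<1/(2\beta)$ with $\kappa a>g$, and let $\tau=J^a$. For fixed $h$, put $s=J^{-1/2}h$, $\gamma=\gamma(b,x)$, $\gamma_*=\gamma(\Psi_s^{-1}(b),x)$ and
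\[
\cL_h(y;b,x)=\min(y,\tau)^{1/\gamma-1/\gamma_*},\quad y\ge1.
\]
The resulting survival function is $y^{-1/\gamma_*}$ up to $\tau$ and $\tau^{-1/\gamma_*}(y/\tau)^{-1/\gamma}$ beyond $\tau$. Uniformly in $b$ and $x$, we have $|1/\gamma-1/\gamma_*|\le CJ^{-1/2}$. Hence, $c_0=\tau^{1/\gamma-1/\gamma_*}\to1$ uniformly, and
\[
y^\beta|\log(\cL_h/c_0)|\le CJ^{-1/2}y^\beta\max\{\log(\tau/y),0\}\le CJ^{-1/2}\tau^\beta\to0.
\]
Thus, the law $P_h$ with parameters $(\eta^0+s,\theta_\B^0,\cL_h)$ belongs to $\mathcal P_J(|h|)$ for large $J$.

Let $P_h^*$ be the law of the data when the $z_j$ are i.i.d.\ with density $f_s$ and the responses are exactly Pareto with EVI $\gamma(z_j,X_{ij})$. We compare $P_h$ and $P_h^*$ given all $z_j$ and $X_{ij}$. The laws of a response are equal if $z_j\notin\mathcal C$. Otherwise, they agree on $[1,\tau]$ and give the same mass, at most $\tau^{-1/g}$, to $(\tau,\infty)$. On that interval, $\log(Y_{ij}/\tau)$ is exponential under both laws, with means whose ratio is $1+O(J^{-1/2})$. The Kullback--Leibler divergence between $P_h$ and $P_h^*$ is therefore at most
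\[
CNJ^{-1}\tau^{-1/g}\le n^{1+o(1)}J^{-a/g}\to0.
\]
By Pinsker's inequality, their total variation distance tends to zero.

{\it Step 3.} We apply the local asymptotic minimax theorem (see, Theorem 8.11 of van der Vaart 1998). For an i.i.d.\ sample from a family that is differentiable in quadratic mean at $0$ with nonsingular information $\cI^v$, it states that every estimator $\tilde s$ and bowl-shaped loss satisfy
\[
\sup_{F\text{ finite}}\liminf_{J\to\infty}\max_{h\in F}E_{J^{-1/2}h}\,\ell(J^{1/2}\tilde s-h)\ge\int\ell\,dN\bigl(0,(\cI^v)^{-1}\bigr).
\]
Under $P_h^*$, the data are generated from $z_1,\ldots,z_J$ by a kernel that does not depend on $h$. This randomization can be realized by appending an independent uniform variable to each $z_j$, which leaves the information unchanged. The inequality thus applies to $\tilde s=\tilde\eta-\eta^0$. Since $\ell$ is bounded and $F$ is finite, Step 2 transfers it from $P_h^*$ to $P_h$.

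{\it Step 4.} We optimize over the vector fields. Let
\[
\mathcal H=\Bigl\{f\in L^2(\phi):\ f=0\text{ outside }O,\ \int f\phi=0\Bigr\}.
\]
The functions $\operatorname{div}(\phi v)/\phi$, with $v$ smooth and compactly supported in $O$, form a subspace of $\mathcal H$. Suppose that $f\in\mathcal H$ is orthogonal to this subspace. Then $\int f\operatorname{div}u=0$ for every such field $u$, so the distributional gradient of $f$ vanishes on $O$. As $O$ is connected, $f$ is constant on $O$ and hence zero. The subspace is therefore dense in $\mathcal H$.

If $O\ne\emptyset$, the components of $(E[S\mid b\in O]-S)I(b\in O)$ belong to $\mathcal H$. Consequently, $S^v$ can be made arbitrarily close in $L^2(\phi)$ to
\[
S\,I(b\notin O)+E[S\mid b\in O]\,I(b\in O),
\]
whose covariance is $\cI(G^+)$. If $O=\emptyset$, then $\cI^v=\cI(G^+)$ already. For $\kappa<\infty$, this matrix is nonsingular because $G^+$ has interior points, and (a) follows. For $\kappa=\infty$, it is zero, and (b) follows with $\ell(z)=I(|z|>r)$.

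{\it Step 5.} If $0<\kappa<\infty$, the intercept makes $O$ nonempty, and
\[
\cI(\R^{p_\A})-\cI(G^+)=P(b\in O)\operatorname{cov}(S\mid b\in O).
\]
This matrix is positive definite because $1$ and the components of $S$ are linearly independent polynomials. This proves (c).

For (d), both sets equal $\R^{p_\A}$ if $\kappa=0$. Under the other condition, a nonempty relatively open subset of $\cX$ has positive probability, so its vectors $x_\A$ span $\R^{p_\A}$. Thus, $G_{\theta_\B^0}=\{b:\max_x\gamma(b,x)>\kappa/(2\beta)\}$. This set differs from $G^+$ in at most one point on each line parallel to $\iota$, hence in a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm3}]
Put $\lambda=\log\log N$.

(a) If $b_j\ge\lambda$, then $\varpi_j$ is bounded below by a positive constant. This event has probability $p_N=\exp[-(1+o(1))\lambda^2/(2\sigma_0^2)]$, and $Jp_N\to\infty$ because $\kappa>0$. By (\ref{Hlow}), $\lambda_{\min}(H)^{-1}=O_P((Np_N)^{-1})$. Proposition \ref{Pro2} gives the claim.

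(b) Fix $c'\in(c,1)$ and put $\tau=N^{1/(4\beta)}$. Let $P_0$ be the law with $\theta_\B^0$ and $\cL=1$, and let $\gamma_0$ be its EVI. For $P_1$, add $r_N(c')$ to the first component of $\theta_\B^0$, and let $\gamma_1$ be the new EVI. Take $\cL=\min(y,\tau)^{1/\gamma_1-1/\gamma_0}$ if $|b|\le(\log J)^{3/4}$, and $\cL=1$ otherwise. In the first case, $|1/\gamma_1-1/\gamma_0|\le N^{-1/2+o(1)}$, so (B1) holds as in Step 2 above.

By the argument of that step, the conditional Kullback--Leibler divergence given the $b_j$ and $X_{ij}$, integrated over $\mathcal E$, is at most
\[
CNr_N(c')^2E\bigl[\tau^{-1/\gamma_0(b_j,X_{ij})}\bigr].
\]
If $b_j\le\lambda-3\log\lambda$, then $\tau^{-1/\gamma_0}\le\exp(-\lambda^3/C)$. The opposite event has probability $\exp[-(1+o(1))\lambda^2/(2\sigma_0^2)]$. Hence, the displayed bound is at most $\exp[(c'-1+o(1))\lambda^2/(2\sigma_0^2)]\to0$. Since $P(\mathcal E)\to1$, the total variation distance between $P_0$ and $P_1$ tends to zero. The two values of $\theta_\B$ are eventually more than $2r_N(c)$ apart, so the two error probabilities sum to at least $1-o(1)$.
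\end{proof}

\begin{proof}[Proof of Proposition \ref{Pro1}]
(a) By (A2), the ratio of the conditional survival functions at any $x$ and $x'$ has a finite positive limit. This ratio is regularly varying with index $1/\gamma(b,x')-1/\gamma(b,x)$, which must therefore vanish for every $b$. Hence, $X_{\A ij}$ is a constant vector $x_\A$, and $x_\A\ne0$ by assumption. Take $u=-sx_\A$ and let $s\to\infty$. Then $\gamma\to0$ for each $x$. Since $\cL$ is bounded, $P(Y_{ij}>\omega\mid U_j=u)\to0$ for every $\omega>1$. The infimum in (A3) is thus zero.

(b) Let $k_j$ be the number of exceedances in area $j$. For $k_j\ge1$, let $z_j$ be the logarithm of the average of their values $\log(Y_{ij}/\omega)$. The estimator $(\check\theta,\check\sigma^2)$ maximizes
\[
\sum_{j:k_j\ge1}\log\int\phi_{(\theta,\sigma^2)}(b)\exp\{-k_j[b+\exp(z_j-b)]\}\,db.
\]
Suppose that it is consistent. Let $\langle\cdot\rangle_j$ be the mean under the density proportional to the $j$th integrand at $(\check\theta,\check\sigma^2)$. With probability tending to one, the likelihood equation
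\begin{equation}\label{score}
J^{-1}\sum_{j:k_j\ge1}(\langle b\rangle_j-\check\theta)=0
\end{equation}
holds. With $u=b-z_j$, integration by parts gives
\[
k_j\bigl\langle u[1-\exp(-u)]\bigr\rangle_j=1-\frac{\langle u(u+z_j-\check\theta)\rangle_j}{\check\sigma^2}\le1+\frac{(z_j-\check\theta)^2}{4\check\sigma^2}.
\]
Since $u[1-\exp(-u)]\ge\min(u^2,|u|)/2$, it follows that $|\langle b\rangle_j-z_j|\le C(1+z_j^2)k_j^{-1/2}$ for all these $j$, with probability tending to one. Given $(b_j,k_j)$, the variable $z_j-b_j$ is the logarithm of a mean of $k_j$ standard exponentials, so its second moment is at most $C/k_j$.

Given $b_j$, the count $k_j$ is binomial with mean $n^{1-(a+o(1))\exp(-b_j)}$. It tends in probability to infinity if $b_j>\log a$, and to zero if $b_j<\log a$. By dominated convergence, $E[(1+b_j^2)k_j^{-1/2}I(k_j\ge1)]\to0$. The left-hand side of (\ref{score}) therefore converges in probability to $E[(b_j-\theta_\A)I(b_j>\log a)]$. This limit is positive, which is a contradiction.
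\end{proof}

\section*{References}
\begin{description}
\item Carpentier, A., and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. {\it Statistica Sinica}, 25. arXiv:1309.2585.
\item Gao, Z., Mo, H., and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.
\item Hall, P., and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Annals of Statistics}, 12, 1079--1084.
\item Jiang, J., Wand, M. P., and Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. {\it Journal of the Royal Statistical Society B}, 84, 55--82.
\item Koltchinskii, V., and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Momoki, K., and Yoshida, T. (2023). Mixed effects models for extreme value index regression. arXiv:2305.05106.
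\item Momoki, K., and Yoshida, T. (2026). Small area estimation of dependent extreme value indices. arXiv:2601.03647.
\item Nevalainen, J., Datta, S., and Oja, H. (2014). Inference on the marginal distribution of clustered data with informative cluster size. {\it Statistical Papers}, 55. arXiv:1803.01175.
\item Nicolau, J., and Rodrigues, P. M. M. (2024). A simple but powerful tail index regression. arXiv:2409.13531.
\item Nie, L. (2007). Convergence rate of MLE in generalized linear and nonlinear mixed-effects models: theory and applications. {\it Journal of Statistical Planning and Inference}, 137, 1787--1804.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Wang, H., and Tsai, C.-L. (2009). Tail index regression. {\it Journal of the American Statistical Association}, 104, 1233--1240.
\item Yang, T. T. (2025). On the rank condition of tail index regressions and a comparative study with extremal quantile regression. arXiv:2510.01535.
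\end{description}

\end{document}
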